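# Weak Supervision with Drifting Data: A Margin-Free Drift Error and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to track the accuracies of $n$ weak labelers when no true labels are observed and the accuracies drift in an unknown way. The best known adaptive guarantee is $\tau^{-2}$ times the optimal sum of a statistical error and a drift error, where $\tau$ is the labelers' margin over random guessing. We give an adaptive algorithm that removes the factor $\tau^{-2}$ from the drift error entirely. It also reduces the factor on the statistical error to $1+1/(n\tau^2)$, on every window for which the earlier guarantee is informative. Instead of estimating a correlation matrix over a window, the algorithm multiplies agreements observed at different, nearby times. For binary labels we prove a lower bound for every drift sequence. It matches our guarantee for each labeler up to an iterated logarithm whenever $n\le 1/\tau$ or the optimal window is longer than about $\tau^{-2}$. The upper bound also holds for any number of classes with symmetric errors.

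## 1 Introduction

Weak supervision and crowdsourcing infer labels from the votes of several noisy sources (Dawid and Skene, 1979; Ratner et al., 2016). The best way to combine independent votes depends on the accuracies of the sources (Nitzan and Paroush, 1982), which must be learned from the votes themselves. When the accuracies change over time, a long history lowers the variance of the estimate but increases its bias.

Mazzetto, Esfandiarpoor, Singirikonda, Upfal and Bach (2025) gave the first algorithm that handles this trade-off without prior knowledge of the drift. Let $\mathbf p(k)$ be the vector of accuracies at time $k$, with all entries at least $1/2+\tau$. Using $m$ window sizes, their algorithm guarantees with probability $1-\delta$ that

$$
\|\hat{\mathbf p}-\mathbf p(t)\|_\infty=O\left(\frac1{\tau^2}\min_{r\le\min(t,2^m)}\left\{\sqrt{\frac{\ln(nm/\delta)}{r}}+P_r\right\}\right),\qquad P_r=\sum_{k=t-r+1}^{t-1}\|\mathbf p(k+1)-\mathbf p(k)\|_\infty . \tag{1}
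$$

This bound says nothing about a window in which the accuracies move by $\tau^2$. It also does not improve as labelers are added. We ask whether these losses are the price of not seeing the labels.

**Our Contributions.** We give an algorithm that knows neither the drift nor $\tau$, and has the following properties.

1. *The drift error is not amplified.* With $\lambda_r=\sqrt{\ln(n\log_2(2r)/\delta)/r}$, the error is
$$
O\left(\min_{r\ \gtrsim\ \tau^{-2}}\left\{\Big(1+\frac1{n\tau^2}\Big)\lambda_r+P_r\right\}\right). \tag{2}
$$
The condition on $r$ hides a logarithmic factor. It loses nothing relative to (1), which is vacuous for $r<\tau^{-4}$.

2. *Each labeler is tracked at its own rate.* The full result (Theorem 5.2) separates the drift of the labeler being estimated from the drift of the others. The latter is averaged over labelers, and a bounded amount of it has no effect on the rate.

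3. *The rate is optimal.* For every drift sequence, we prove a lower bound of the form (2), with the minimum over all windows (Theorem 6.1). We also show that some condition on $r$ is necessary when $n$ is large.

4. *The guarantee covers multi-class tasks* with symmetric errors, with constants independent of the number of classes. Mazzetto et al. (2025) left the multi-class problem open.

For example, suppose that the accuracies change by at most a small $\Delta$ per step. Up to logarithms, (1) gives $\Delta^{1/3}/\tau^2$. Our rate is $\Delta^{1/3}/\tau^{4/3}$ for three labelers and $\Delta^{1/3}$ for $n\ge\tau^{-2}$ labelers. The last rate is the one attainable when the true labels are observed.

## 2 Problem Statement

There are $K\ge2$ classes and $n\ge3$ labelers $\ell_1,\dots,\ell_n$. At time $k$, an example $X_k$ with hidden label $y(X_k)$ arrives, and we observe only the votes $\ell_j(X_k)$. Let $p_j(k)$ be the probability that labeler $j$ is correct at time $k$. Its *skill* is
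$$\theta_j(k)=\frac{Kp_j(k)-1}{K-1}.$$

**Assumption 2.1.** The examples $X_1,X_2,\dots$ are independent. Their distributions may differ arbitrarily.

**Assumption 2.2.** Given $y(X_k)$, the votes at time $k$ are mutually independent. Labeler $j$ outputs $y(X_k)$ with probability $p_j(k)$, and each other class with probability $(1-p_j(k))/(K-1)$.

This is the one-coin Dawid–Skene model. For three labelers, we need only the pairwise identity (4) below, on which the proof of (1) also rests.

Fix a time $t$ and a labeler $i$. Our goal is to estimate $\theta=\theta_i(t)$. Let $q=n-1$ and $\nu=1/q$, and let $\mu_k=(\theta_j(k))_{j\ne i}\in\mathbb R^q$ list the skills of the other labelers. For $x,x'\in\mathbb R^q$, write $\bar x$ for the average coordinate of $x$, and define

$$
B(x,x')=\frac1{q(q-1)}\sum_{j\ne l}x_jx'_l=\frac q{q-1}\,\bar x\,\bar x'-\frac1{q(q-1)}\sum_jx_jx'_j,\qquad u_k=B(\mu_k,\mu_k). \tag{3}
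$$

**Assumption 2.3.** All skills are nonnegative, and $u_k\ge\tau^2$ for all $k\le t$, for some $\tau>0$.

This holds for every $i$ if $p_j(k)\ge1/K+\tau$ for all $j,k$, which for $K=2$ is the assumption behind (1). It also allows some labelers to guess at random.

**Measures of Drift.** The *window of size $r$* is $\{t-r+1,\dots,t\}$. With $k,k'$ ranging over this window, let

$$
\Omega_r=\max_k|\theta_i(k)-\theta|,\qquad V_r=\frac1q\sum_{k<t}\|\mu_{k+1}-\mu_k\|_1,\qquad W_r=\frac1q\max_{k,k'}\|\mu_k-\mu_{k'}\|_1 .
$$

Thus $\Omega_r$ measures the drift of labeler $i$. The quantities $V_r$ and $W_r$ are the path length and the diameter of the drift of the others. All three are nondecreasing in $r$, and $W_r\le V_r$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Related Work

The closest result is (1). It combines adaptive window selection with the triangular estimator of Bonald and Combes (2017), who proved that a quadratic dependence on the margin is necessary for three labelers without drift. Earlier treatments of drifting labelers need a bound on the drift to tune the algorithm (Bonald and Combes, 2016; Fu et al., 2020). The bound of Bonald and Combes (2016) multiplies both error terms by at least the inverse cube of the average skill.

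General methods for unknown drift (Mazzetto and Upfal, 2023a; Han et al., 2024) can be applied to the correlation matrix. The theorem of Mazzetto and Upfal replaces $P_r$ in (1) by the smaller quantity
$$M_r=\max_{t-r<k\le t}\|\mathbf p(k)-\mathbf p(t)\|_\infty,$$
and replaces $m$ by $\log r$. The factor $\tau^{-2}$ remains on both terms. Corollary 5.3 improves this stronger version of (1) as well.

We use several known ideas. Multiplying neighboring independent observations to estimate a quadratic functional is classical (von Neumann, 1941; Bickel and Ritov, 1988). Our rule for combining windows is a variant of the method of Lepski (1991), in the confidence-interval form of Goldenshluger and Nemirovski (1997). Pairwise moments were used in the stationary multi-class one-coin model by Zhang et al. (2016). Our main lower bound extends a two-point construction of Bonald and Combes (2017) to many labelers, and tapers it over time in the spirit of Mazzetto and Upfal (2023b).

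## 4 Preliminary Results

Define the *agreement* of two labelers by
$$s_{jl}(k)=\frac{K\,\mathbf 1\{\ell_j(X_k)=\ell_l(X_k)\}-1}{K-1}\in[-1,1].$$
For labels in $\{\pm1\}$, this is the product of the two votes.

Let $\phi_1,\dots,\phi_K$ be the unit vectors of a regular simplex centered at the origin. Then $s_{jl}(k)=\langle\phi_{\ell_j(X_k)},\phi_{\ell_l(X_k)}\rangle$. Assumption 2.2 gives $\mathbb E[\phi_{\ell_j(X_k)}\mid y(X_k)]=\theta_j(k)\phi_{y(X_k)}$. Hence, also conditionally on the label,

$$
\mathbb E\,s_{jl}(k)=\theta_j(k)\theta_l(k)\qquad(j\ne l). \tag{4}
$$

The triangular estimator averages the agreements over a window, obtaining a matrix $(\hat C_{jl})$, and estimates $\theta_1$ by $(\hat C_{12}\hat C_{13}/\hat C_{23})^{1/2}$. Its sensitivity to drift is not an artifact of the analysis. Let $\theta_1=1/2$, and let $\theta_2=\theta_3$ equal $2\tau$ on one half of the window and $6\tau$ on the other. As the window grows, the estimate converges to $1/\sqrt5$. A drift of order $\tau$ thus causes a constant error.

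The cause is that the numerator multiplies skills taken from distant times, while the denominator multiplies skills taken from the same time. Our estimator keeps the two times in the numerator close together.

## 5 Algorithm

Let
$$
v_k=(s_{ij}(k))_{j\ne i},\qquad Z_k=\frac1{q(q-1)}\sum_{j\ne l;\ j,l\ne i}s_{jl}(k).
$$
By (4), $\mathbb Ev_k=\theta_i(k)\mu_k$ and $\mathbb EZ_k=u_k$. For $k\ne k'$, independence gives
$$\mathbb E\,B(v_k,v_{k'})=\theta_i(k)\theta_i(k')B(\mu_k,\mu_{k'}).$$
The ratio of this expectation to $\mathbb EZ_k$ is close to $\theta^2$ when $k$ and $k'$ are close.

Let $r$ and $h$ be powers of two with $2h\le r\le t$. Cut the window of size $r$ into consecutive blocks of length $2h$. Write each block as two consecutive halves $I,J$, and let $v_I=h^{-1}\sum_{k\in I}v_k$. Define

$$
\hat D_r=\frac1r\sum_{k=t-r+1}^tZ_k,\qquad D_r=\mathbb E\hat D_r\ge\tau^2,\qquad \hat N_{r,h}=\frac{2h}r\sum_{(I,J)}B(v_I,v_J).
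$$

Short blocks make $\hat N_{r,h}$ insensitive to drift. Long blocks reduce its variance, which matters when we take the square root of a small ratio. The right length is $h\approx\theta^{-2}$, and the algorithm finds it by doubling.

The algorithm takes a failure probability $\delta\in(0,1)$ and a tolerance $\beta\ge0$, whose default is $0$. It also uses an absolute constant $\Gamma$, fixed in Appendix A.5. From now on, let
$$
L_r=\ln\frac{3\log_2^3(2r)}\delta>1,\qquad \lambda_r=\sqrt{L_r/r}.
$$

**Algorithm 1 (Lagged Agreement Estimation).**

1. Set $x\leftarrow0$.
2. For $r=2^{\lfloor\log_2t\rfloor},\dots,4,2$, in decreasing order:
   - (a) If $\hat D_r<\lambda_r^2/4$, *skip* this window.
   - (b) Find the smallest $h\in\{1,2,4,\dots,r/2\}$ with $\hat N_{r,h}/\hat D_r\ge1/h$, and set
   $$\hat\theta_r=\min\Big\{1,\ \sqrt{\hat N_{r,h}/\hat D_r},\ 2/\sqrt h\Big\}.$$
   If there is no such $h$, set $\hat\theta_r=0$.
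   - (c) Set $w_r=\Gamma\lambda_r\big(1+\beta/\sqrt{\hat D_r}+\nu/\hat D_r\big)$.
   - (d) Replace $x$ by the nearest point of $[\hat\theta_r-w_r,\ \hat\theta_r+w_r]$.
3. Return $\hat p_i=(1+(K-1)x)/K$.

We first bound the error of a single window. All proofs are in the appendices.

**Lemma 5.1.** *Under Assumptions 2.1–2.3, with probability at least $1-\delta$, every window that is not skipped satisfies $|\hat\theta_r-\theta|\le C\eta_r$, where*
$$
\eta_r=\Big(1+\frac\nu{D_r}\Big)\lambda_r+\Omega_r+\xi_r,\qquad \xi_r=\min\Big\{\frac{\lambda_rV_r}{\sqrt{D_r}},\ \frac{W_r^2}{D_r}\Big\}.
$$

The path length of the other labelers is multiplied by $\lambda_r/\sqrt{D_r}$. This factor is at most one as soon as $r\ge L_r/\tau^2$, which is why the drift is not amplified. Steps (a), (c) and (d) turn the lemma into an adaptive guarantee.

**Theorem 5.2 (Main Result).** *Let Assumptions 2.1–2.3 hold, and let $\beta\ge0$. With probability at least $1-\delta$, Algorithm 1 satisfies*
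$$
|\hat p_i-p_i(t)|\le C\min_{\substack{r\le t\\ r\ge L_r/\tau^2}}\left\{\Big(1+\frac\beta\tau+\frac1{n\tau^2}\Big)\sqrt{\frac{L_r}r}+\Omega_r+\min\Big\{(V_r-\beta)_+,\ \frac{W_r^2}{\tau^2}\Big\}\right\}.
$$
*The constant $C$ is absolute. If $n=3$, Assumption 2.2 may be replaced by the identity (4).*

Running the algorithm for every labeler, with $\beta=0$ and failure probability $\delta/n$, gives (2). It also gives the following bound, which has no condition on the window.

**Corollary 5.3.** *Let Assumptions 2.1 and 2.2 hold, and let $p_j(k)\ge1/K+\tau$ for all $j,k$. With probability at least $1-\delta$,*
$$
\|\hat{\mathbf p}-\mathbf p(t)\|_\infty\le C\min_{r\le t}\left\{\Big(\frac1\tau+\frac1{n\tau^2}\Big)\sqrt{\frac{\ln(n\log_2(2r)/\delta)}r}+\min\Big\{P_r,\ M_r+\frac{M_r^2}{\tau^2}\Big\}\right\}.
$$
*If only (4) holds in place of Assumption 2.2, the same bound holds with $\tau^{-2}$ as the factor on the square root, by running the algorithm on triples of labelers.*

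The last sentence removes $\tau^{-2}$ from the drift term of (1) with no assumption beyond those used to prove (1).

**The Tolerance.** Any $\beta\le n^{-1/2}$ affects the statistical error only by a constant factor, because $2/(\sqrt n\,\tau)\le1+1/(n\tau^2)$. For example, take $n=3$ and $\beta=1$. Suppose that labeler $i$ is stable and that the other two have average path length at most one. Then $p_i$ is estimated at the stationary rate $\tau^{-2}\sqrt{L_t/t}$, even if the other two changed abruptly a few steps ago.

**Computation and Memory.** By (3), evaluating $B$ takes $O(n)$ time. The blocks of all windows form one binary tree, so a query for one labeler takes $O(nt)$ time. Capping the window size at $2^m$ reduces time and memory to $O(n2^m)$, and restricts the minima above to $r\le2^m$.

## 6 Lower Bounds

In this section $K=2$ and $\tau\le1/8$. An *instance* satisfies Assumptions 2.1 and 2.2 and has $p_j(k)\ge1/2+\tau$ for all $j,k$. An *estimator* is any function of the votes up to time $t$, possibly randomized. We take $i=1$ and write $\kappa=1+1/(n\tau^2)$.

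**Theorem 6.1.** *Let $n\ge3$, $\delta\le1/16$, and $\Delta_1,\dots,\Delta_{t-1}\ge0$. Define*
$$
R=\min_{r\le t}\left\{\kappa\sqrt{\frac{\ln(1/\delta)}r}+\sum_{k=t-r+1}^{t-1}\Delta_k\right\}.
$$
*For every estimator, there is an instance with $\|\mathbf p(k+1)-\mathbf p(k)\|_\infty\le\Delta_k$ for all $k$ on which*
$$\Pr\big(|\hat p_1-p_1(t)|\ge c\min\{1,R\}\big)\ge\delta.$$

Theorem 5.2 with $\beta=0$ attains this bound, with $\ln(1/\delta)$ replaced by $L_r=O(\ln(1/\delta)+\ln\ln(3r))$, whenever the minimizing window satisfies $r\ge L_r/\tau^2$. If $n\le1/\tau$, it attains the bound for every drift sequence, since a window that violates the condition has $\kappa\lambda_r>1$.

The next two results explain the form of Theorem 5.2. First, $W_r^2/\tau^2$ cannot be replaced by $W_r$, even though the path length enters without a factor.

**Proposition 6.2.** *Let $n=3$ and $0<\epsilon\le2\tau$. For every $t$ and every estimator, there is an instance with $\Omega_t=0$ and $W_t\le2\epsilon$ on which the error is at least $c\epsilon^2/\tau^2$ with probability at least $1/2$.*

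Second, the condition on the window cannot be dropped.

**Proposition 6.3.** *Fix $\alpha\in(0,1/7)$. For all small enough $\tau$, there are $n$ and $t=\Theta(\tau^{-4/3+10\alpha/3})$ with $\kappa/\sqrt t=O(\tau^\alpha)$ for which the following holds. Every estimator has error at least $1/30$, with probability at least $1/3$, on some instance with $\Omega_t=0$ and $V_t=O(\tau^\alpha)$.*

Hence no algorithm satisfies Theorem 5.2 with the condition relaxed to $r\ge\tau^{-a}$, for any fixed $a<4/3$.

## 7 Conclusion

On windows longer than about $\tau^{-2}$, not observing the labels costs a factor $1+1/(n\tau^2)$ in the statistical error, and only a constant factor in the path length of the drift. One algorithm attains this rate without knowing the drift or the margin.

**Limitations and Future Work.** For $n>1/\tau$, we do not determine the minimax rate when the optimal window is shorter than $\tau^{-2}$. In particular, the best exponent in the condition on $r$ lies between $4/3$ and $2$. The lower bounds concern one labeler and two classes, and the multi-class result does not cover general confusion matrices. We have not optimized the constants or run experiments. A query is also more expensive than the incremental update of Mazzetto et al. (2025).

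## A Deferred Proofs

The proof of Theorem 5.2 has five steps.

1. We bound the scale of the noise at each time (A.1).
2. We show that $\hat D_r$ and $\hat N_{r,h}$ concentrate (A.2).
3. We bound the bias of $\hat N_{r,h}$ (A.3).
4. We analyze the choice of the block length and prove Lemma 5.1 (A.4).
5. We analyze the combination of windows (A.5).

When the window is fixed, we drop the subscript $r$. We write $b=h^{-1/2}$.

We use the following facts about the sub-exponential and sub-Gaussian norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ (Vershynin, 2018, Sections 2.5–2.8).

- **(F1)** Centering increases either norm by at most a constant factor. Also, $\|U\|_{\psi_1}\le C\|U\|_{\psi_2}$ and $\|UU'\|_{\psi_1}\le\|U\|_{\psi_2}\|U'\|_{\psi_2}$.
- **(F2)** For independent centered $U_k$, we have $\|\sum_k U_k\|_{\psi_2}^2\le C\sum_k\|U_k\|_{\psi_2}^2$.
- **(F3)** Let $U_1,\dots,U_N$ be independent and centered, with $\|U_k\|_{\psi_1}\le a_k$. With probability at least $1-2e^{-L}$,
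$$
\Big|\frac1N\sum_kU_k\Big|\le C\sqrt{\frac LN}\Big(\frac1N\sum_ka_k^2\Big)^{1/2}+C\frac LN\max_ka_k .
$$

### A.1 Scale of the Noise

Let $\sigma_k^2=u_k+\nu$. For a given window, let
$$S=D+\nu+W\sqrt D,\qquad T=D+\nu+W^2.$$

**Proposition A.1.** *For every $k$, we have $\bar\mu_k\le\sigma_k$, $\|\bar v_k\|_{\psi_2}\le C\sigma_k$ and $\|Z_k\|_{\psi_1}\le C\sigma_k^2$. Over a window,*
$$\max_k\sigma_k^2\le3T,\qquad\Big(\frac1r\sum_k\sigma_k^4\Big)^{1/2}\le2S.$$

*Proof.* The average squared coordinate of $\mu_k$ lies between $\bar\mu_k^2$ and $1$. Thus (3) gives $u_k\le\bar\mu_k^2\le\sigma_k^2$.

Let $G=\|q^{-1}\sum_{j\ne i}\phi_{\ell_j(X_k)}\|_2$, so that $G^2=\nu+(1-\nu)Z_k$. Condition on the label. Then $\mathbb EG\le\sigma_k$, the votes are independent, and changing one vote changes $G$ by at most $2/q$. McDiarmid's inequality gives $\Pr(G>\sigma_k+x)\le e^{-qx^2/2}$ for $x>0$. Since $q^{-1/2}\le\sigma_k$, it follows that $\|G\|_{\psi_2}\le C\sigma_k$. The two norm bounds now follow from $|\bar v_k|\le G$ and $|Z_k|\le2G^2+2\nu$.

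Some $k'$ in the window has $u_{k'}\le D$. For every $k$ in the window, therefore, $\bar\mu_k\le\sqrt{D+\nu}+W$. Hence $u_k\le2T$ and $\sigma_k^2\le3T$. Finally,
$$\frac1r\sum_k\sigma_k^4\le2D\max_ku_k+2\nu^2\le4DT+2\nu^2\le4S^2.\qquad\square$$

This is the only place where Assumption 2.2 is used beyond (4). For $n=3$, the two norm bounds hold trivially, because $|Z_k|,|\bar v_k|\le1$ and $\sigma_k^2\ge1/2$. This justifies the last sentence of Theorem 5.2.

### A.2 Upper Bound to the Statistical Error

**Proposition A.2.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta$, for all powers of two with $2h\le r\le t$,*
$$|\hat D-D|\le C_0(\lambda S+\lambda^2T), \tag{5}$$
$$|\hat N_{r,h}-\mathbb E\hat N_{r,h}|\le C_0(b+\theta+\Omega)(\lambda S+\lambda^2T/b). \tag{6}$$

*Proof.* By (F1), (F3) and Proposition A.1, inequality (5) holds for a given $r$ with probability at least $1-2e^{-L_r}$.

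For (6), fix a block $(I,J)$, and let $\sigma^2\ge\nu$ be the average of $\sigma_k^2$ over the block. Write $m_I=\mathbb Ev_I$, $\zeta_I=v_I-m_I$ and $\theta^+=\theta+\Omega$. By (F2) and Proposition A.1, for every coordinate $j$,
$$
\|\bar\zeta_I\|_{\psi_2}\le Cb\sigma,\qquad\|\zeta_{I,j}\|_{\psi_2}\le Cb,\qquad|\bar m_I|\le\sqrt2\,\theta^+\sigma,\qquad|m_{I,j}|\le\theta^+ .
$$
The same bounds hold for $J$. The two halves are independent, so
$$
B(v_I,v_J)-\mathbb EB(v_I,v_J)=B(\zeta_I,\zeta_J)+B(m_I,\zeta_J)+B(\zeta_I,m_J).
$$
By (3), $|B(x,x')|\le2|\bar x||\bar x'|+2\nu\,q^{-1}\sum_j|x_jx_j'|$. By (F1) and the triangle inequality, the right-hand side of the last display therefore has $\psi_1$ norm at most $Cb(b+\theta^+)\sigma^2$.

There are $N=rb^2/2$ independent blocks, and $L_r/N=2\lambda^2/b^2$. By Jensen's inequality, the average of $\sigma^4$ over blocks is at most $r^{-1}\sum_k\sigma_k^4\le4S^2$. Also, $\sigma^2\le3T$ for every block. Thus (F3) gives (6) with probability at least $1-2e^{-L_r}$.

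The window $r=2^j$ contributes $j+1$ events. The total failure probability is at most
$$\sum_{j\ge1}(j+1)\frac{2\delta}{3(j+1)^3}<\delta.\qquad\square$$

For the rest of Appendix A, we assume that (5) and (6) hold.

### A.3 Upper Bound to the Drift Error

Let $D'$ be the average of $B(\mu_k,\mu_{k'})$ over all blocks $(I,J)$ and all $(k,k')\in I\times J$.

**Proposition A.3.** *We have*
$$
|D'-D|\le\min\Big\{W^2,\frac{V^2}{rb^2}\Big\},\qquad|\mathbb E\hat N_{r,h}-\theta^2D|\le\Omega(2\theta+\Omega)D'+\theta^2|D'-D| .
$$

*Proof.* Since $B$ is symmetric and bilinear,
$$
B(\mu_k,\mu_{k'})=\frac{u_k+u_{k'}}2-\frac12B(\mu_k-\mu_{k'},\mu_k-\mu_{k'}).
$$
The first term on the right averages to exactly $D$.

For the second term, let $|x|$ be the coordinatewise absolute value of $x$. By (3),
$$|B(x,x)|\le B(|x|,|x|)\le(\|x\|_1/q)^2.$$
Let $V^{(a)}$ be the part of the path length $V$ that lies inside the $a$-th block. For $k,k'$ in that block, $\|\mu_k-\mu_{k'}\|_1/q\le\min\{W,V^{(a)}\}$. Moreover, $\sum_a(V^{(a)})^2\le V^2$. Averaging over the $rb^2/2$ blocks proves the first claim.

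The expectation of $\hat N_{r,h}$ is the average of $\theta_i(k)\theta_i(k')B(\mu_k,\mu_{k'})$. The second claim follows because $B(\mu_k,\mu_{k'})\ge0$ and $|\theta_i(k)\theta_i(k')-\theta^2|\le\Omega(2\theta+\Omega)$. $\square$

### A.4 Proof of Lemma 5.1

Let $c_1=1/(12C_0)$. If $\eta>c_1$, then $|\hat\theta_r-\theta|\le1\le\eta/c_1$. So assume $\eta\le c_1$, which implies $\lambda\le1$.

*The denominator.* The quantity $\lambda W/\sqrt D$ is at most both $\lambda V/\sqrt D$ and $\lambda^2+W^2/D$. It is therefore at most $\lambda+\xi\le\eta$, and so $\lambda S\le2D\eta$. Since $DT\le S^2$, we also have $\lambda^2T\le4D\eta^2$. By (5), whether or not the window is skipped,
$$
\eta\le c_1\quad\Longrightarrow\quad|\hat D-D|\le6C_0D\eta\le D/2 . \tag{7}
$$

*The ratio.* Consider a block length with $b\ge\max\{\eta,\theta/2\}$. Then $b+\theta+\Omega\le4b$, and (6) gives
$$|\hat N_{r,h}-\mathbb E\hat N_{r,h}|\le24C_0D\eta b.$$
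Since $1/r\le\lambda^2$ and $\xi\le b\le1$, Proposition A.3 gives
$$
\frac{|D'-D|}D\le\min\Big\{\frac{W^2}D,\frac{\lambda^2V^2}{Db^2}\Big\}\le\max\Big\{\xi,\frac{\xi^2}{b^2}\Big\}\le\frac\eta b\le1 .
$$
Hence $D'\le2D$, and
$$|\mathbb E\hat N_{r,h}-\theta^2D|\le10D\eta b+4D\eta b.$$
Also, $\theta^2|\hat D-D|\le12C_0D\eta b$ by (7).

Write $Q(b)=\hat N_{r,h}/\hat D$ and $\varepsilon=(72C_0+28)\eta$. Adding the three bounds and dividing by $\hat D\ge D/2$, we obtain
$$
|Q(b)-\theta^2|\le\varepsilon b\qquad\text{whenever }b\ge\max\{\varepsilon,\theta/2\}. \tag{8}
$$
Step (b) scans $b=1,2^{-1/2},2^{-1},\dots$ and stops the first time that $Q(b)\ge b^2$.

*The estimate is not too large.* If the scan never stops, then $\hat\theta_r=0$. Suppose that it stops at $b$. If $b<\max\{2\varepsilon,\theta/2\}$, then $\hat\theta_r\le2b\le\theta+4\varepsilon$. Otherwise, (8) gives $b^2\le Q(b)\le\theta^2+b^2/2$, so $b\le\sqrt2\,\theta$. Applying (8) again gives $Q(b)\le(\theta+\varepsilon)^2$.

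*The estimate is not too small.* We may assume that $\theta>4\varepsilon$. Choose $b^*\in(\theta/2,\theta/\sqrt2]$ of the form $2^{-j/2}$. Its block length is less than $4/\theta^2<1/(4\lambda^2)\le r/4$, so it is in the range of the scan. By (8),
$$Q(b^*)\ge\theta^2-\varepsilon\theta\ge\theta^2/2\ge(b^*)^2.$$
The scan therefore stops at some $b\ge b^*$, and $2b>\theta$. If $b\ge\theta$, then $\sqrt{Q(b)}\ge b\ge\theta$. If $b<\theta$, then (8) gives $Q(b)\ge\theta^2-\varepsilon\theta\ge(\theta-\varepsilon)^2$. In both cases, $\hat\theta_r\ge\theta-\varepsilon$.

We conclude that $|\hat\theta_r-\theta|\le C_2\eta$, where $C_2=4(72C_0+28)\ge1/c_1$. $\square$

### A.5 Dynamic Selection of the Window Size

Set $c_2=1/(42C_0)$ and $\Gamma=2C_2$, so that $1/\Gamma\le c_2$. Define
$$F_r=\min\{(V_r-\beta)_+,\ W_r^2/\tau^2\},$$
which is nondecreasing in $r$. The next proposition shows that every interval used by the algorithm comes close to $\theta$, including those of very short windows.

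**Proposition A.4.** *Every window that is not skipped satisfies $|\hat\theta_r-\theta|\le w_r+C(\Omega_r+F_r)$.*

*Proof.* The claim is trivial if $w\ge1$ or $F>c_2$. Otherwise, steps (a) and (c) give
$$
\lambda\le c_2,\qquad\lambda\nu\le c_2\hat D,\qquad\lambda\beta\le c_2\sqrt{\hat D},\qquad\lambda\le2\sqrt{\hat D}.
$$
If $F=(V-\beta)_+$, then $\lambda W\le\lambda(\beta+F)\le3c_2\sqrt{\hat D}$. If $F=W^2/\tau^2$, then $W\le\tau\le\sqrt D$, so $\lambda W\le c_2\sqrt D$. In both cases, (5) gives
$$
|\hat D-D|\le C_0\big(2\lambda(D+\nu)+\lambda W\sqrt D+\lambda^2W^2\big)\le14C_0c_2(D+\hat D)=\frac{D+\hat D}3 .
$$
Thus $\hat D\le2D$.

In the first case,
$$\xi\le\frac{\lambda(\beta+F)}{\sqrt D}\le\frac{2\lambda\beta}{\sqrt{\hat D}}+3F.$$
In the second case, $\xi\le F$. Consequently, $\eta\le2w/\Gamma+\Omega+3F$. The claim follows from $|\hat\theta_r-\theta|\le C_2\eta$ and $\Gamma=2C_2$. $\square$

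**Proof of Theorem 5.2.** The iterate $x$ always lies in $[0,1]$, and $|\hat p_i-p_i(t)|\le|x-\theta|$ at the end of the run. Fix $r_0\le t$ with $\lambda_{r_0}\le\tau$, and let $\rho$ be the expression minimized in the theorem, evaluated at $r_0$. We may assume that $\rho\le c_1/3$, since otherwise the bound is trivial.

Since $\tau\le1$ and $L_1>1$, we have $r_0\ge2$. Let $r$ be the largest power of two not exceeding $r_0$. Then $\lambda_r\le\sqrt2\,\lambda_{r_0}\le\sqrt2\,\tau$. Using $D_r\ge\tau^2$ in each of the two cases in the definition of $F_r$, we get
$$\xi_r\le\lambda_r\beta/\tau+\sqrt2\,F_r.$$
As $\nu\le3/(2n)$, it follows that $\eta_r\le3\rho\le c_1$. By (7), $\hat D_r\ge\tau^2/2\ge\lambda_r^2/4$. Therefore the window $r$ is not skipped, and $w_r\le5\Gamma\rho$.

Immediately after this window is processed, Proposition A.4 gives
$$|x-\theta|\le2w_r+C(\Omega_r+F_r)\le C\rho.$$
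Every window processed later is shorter. By Proposition A.4 and the monotonicity of $\Omega$ and $F$, its interval contains a point $z$ with $|z-\theta|\le C\rho$. The projection of $x$ onto that interval lies between $x$ and $z$. So the inequality $|x-\theta|\le C\rho$ is preserved, with the same constant, until the end. $\square$

**Proof of Corollary 5.3.** Apply Theorem 5.2 to each labeler, with $\beta=0$ and failure probability $\delta/n$. Then $L_r\le3\ln(n\log_2(2r)/\delta)$. Moreover,
$$\Omega_r\le2M_r\le2P_r,\qquad V_r\le2P_r,\qquad W_r\le4M_r.$$
This gives the claim for windows with $\lambda_r\le\tau$. For the other windows, $\lambda_r/\tau>1$ and the claim is trivial. For the last statement, estimate each $p_i$ from a fixed triple of labelers containing $i$. $\square$

## B Proofs of the Lower Bounds

In all constructions, the labels are independent and uniform on $\{\pm1\}$. Under a skill vector $\vartheta$, the votes have the following density with respect to the uniform distribution on $\{\pm1\}^n$:
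$$
f_\vartheta(x)=\frac12\prod_j(1+\vartheta_jx_j)+\frac12\prod_j(1-\vartheta_jx_j)=\sum_{|A|\text{ even}}\ \prod_{j\in A}\vartheta_jx_j . \tag{9}
$$

Suppose that $\vartheta=(\vartheta_1,a,\dots,a)$, with $0\le\vartheta_1\le1/2$ and $qa^2\le1$. The inequality of arithmetic and geometric means gives
$$f_\vartheta\ge\prod_j(1-\vartheta_j^2)^{1/2}\ge\frac{\sqrt3}2\Big(1-\frac{qa^2}2\Big)>\frac13.$$
Write $\hat f(A)$ for the Fourier coefficients of a density $f$. By Parseval's identity,
$$
\mathrm{KL}(f\,\|\,f_\vartheta)\le\chi^2(f\,\|\,f_\vartheta)\le3\sum_A\big(\hat f(A)-\hat f_\vartheta(A)\big)^2 . \tag{10}
$$

Each subset of $\{2,\dots,n\}$ corresponds to exactly one even set $A$, obtained by adding labeler 1 if needed. We call the size of that subset the *order* of $A$.

### B.1 Proof of Theorem 6.1

Let $a=2\tau$. For $z\in[0,1]$, define $\vartheta^z$ by
$$
\vartheta_1^z=\frac1{2(1+z)},\qquad
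\vartheta_j^z=\begin{cases}a(1+z)&\text{if }qa^2\le1,\\ a&\text{otherwise}\end{cases}\qquad(j\ge2).
$$
All skills lie in $[2\tau,1/2]$, and all accuracies are $1$-Lipschitz in $z$. The accuracy of labeler 1 differs from its value at $z=0$ by at least $z/8$ and at most $z/4$. We claim that
$$
\mathrm{KL}(f_{\vartheta^z}\|f_{\vartheta^0})\le Cz^2/\kappa^2 . \tag{11}
$$

If $qa^2>1$, then $\kappa<5$. Revealing the label can only increase the divergence. It reduces the problem to two Bernoulli laws, whose divergence is at most $z^2/3$. This proves (11) in this case.

If $qa^2\le1$, the coefficients of orders $0$ and $1$ do not depend on $z$. A coefficient of order $j\ge2$ changes by at most $a^j((1+z)^j-1)\le(2a)^jz$. By (10), the divergence is at most
$$
3z^2\sum_{j\ge2}\frac{(4qa^2)^j}{j!}\le3e^4z^2(qa^2)^2 .
$$
Here $n\tau^2\le3/8$, so $qa^2\le4n\tau^2\le8/\kappa$. This proves (11).

Let $\rho=\min\{1,R\}$. For a constant $c_3\in(0,1]$, define
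$$
z_k=c_3\Big(\frac\rho2-\sum_{l=k}^{t-1}\Delta_l\Big)_+ .
$$
We compare the constant sequence $\vartheta^0$ with the sequence $(\vartheta^{z_k})_{k\le t}$. Both satisfy the drift constraints, and their values of $p_1(t)$ differ by at least $c_3\rho/16$.

The times with $z_k>0$ form a window of some size $r\ge1$, with $\sum_{k=t-r+1}^{t-1}\Delta_k<\rho/2$. The definition of $R$ then forces $\kappa\sqrt{\ln(1/\delta)/r}>\rho/2$. By (11) and independence, the divergence between the two laws of the entire history is at most
$$\frac{Crc_3^2\rho^2}{4\kappa^2}\le Cc_3^2\ln(1/\delta).$$
Choose $c_3$ so that this is at most $\frac12\ln(1/\delta)$.

Any test between two laws errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of them (Tsybakov, 2009, Theorem 2.2). Here this probability is at least $\sqrt\delta/4\ge\delta$. Hence, on one of the two instances, the estimation error is at least $c_3\rho/32$ with probability at least $\delta$. $\square$

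### B.2 Proof of Proposition 6.2

Let $a=4\tau$. Draw a random instance with $\theta_1(k)=1/2$ and $\theta_2(k)=\theta_3(k)=a\pm\epsilon$, where the signs are uniform and independent over time. Every realization has $\Omega_t=0$ and $W_t\le2\epsilon$.

After averaging over the signs, the vote vectors are i.i.d., with pairwise correlations $a/2$, $a/2$ and $a^2+\epsilon^2$. By (9), their law is exactly that of the stationary instance with skills
$$\Big(\frac a{2a'},\,a',\,a'\Big),\qquad a'=\sqrt{a^2+\epsilon^2}.$$
The two values of $p_1$ differ by $(1-a/a')/4\ge\epsilon^2/(12a^2)$. Every estimator therefore errs by at least half this amount, with probability at least $1/2$, either on the stationary instance or on some realization of the random one. $\square$

### B.3 Proof of Proposition 6.3

All limits are as $\tau\to0$. Let $a_0=2\tau$ and $\epsilon=\tau^\alpha$, and set
$$
q=\lceil(a_0\epsilon^2)^{-4/3}\rceil,\qquad g=\frac\epsilon{\sqrt q},\qquad\pi=\frac{a_0^2}{g^2},\qquad t=\Big\lfloor\frac1{200\,q^3g^2a_0^4}\Big\rfloor .
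$$
Then $\pi=\Theta(\tau^{(2-14\alpha)/3})\to0$ and $t=\Theta(\tau^{-4/3+10\alpha/3})$. Since $qa_0^2=\pi\epsilon^2\to0$, we have $\kappa=\Theta(1/(qa_0^2))$. Thus $\kappa/\sqrt t=\Theta(\epsilon)$.

Draw a random instance with $\theta_1(k)=1/2$, in which all other labelers have a common skill $Y_k$ at time $k$. The variables $Y_k$ are independent, and equal $g$ with probability $\pi$ and $a_0$ otherwise. Then
$$\mathbb EV_t\le2t\pi g=O(\epsilon).$$
By Markov's inequality, $V_t=O(\epsilon)$ with probability at least $0.9$.

We compare this with the stationary instance $(\vartheta_1,a,\dots,a)$, where
$$a^2=\mathbb EY_k^2=(2-\pi)a_0^2,\qquad\vartheta_1=\frac{\mathbb EY_k}{2a}\to\frac1{2\sqrt2}.$$
For small $\tau$, we have $a_0\le a\le g$ and $2\tau\le\vartheta_1\le1/2$. The two values of $p_1$ differ by more than $1/15$.

After averaging over $Y_k$, the two laws of a vote vector have the same coefficients of orders at most $2$. For each order $j\ge3$, both coefficients lie in $[0,g^{j-2}a^2]$. Since $qg^2\le1$, (10) bounds the divergence per step by
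$$
3\sum_{j\ge3}\frac{q^j}{j!}\,g^{2j-4}a^4\le q^3g^2a^4\le4q^3g^2a_0^4 .
$$
The divergence over $t$ steps is thus at most $1/50$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Consequently, the probabilities of an error of at least $1/30$ under the two laws sum to at least $0.9$. Discarding the realizations with large $V_t$ removes at most $0.1$ from this sum. So either the stationary instance or some remaining realization has error probability at least $0.4$. $\square$
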